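# APX-Hardness of Unsplittable Flow on Lines with Parallel Links, and a Minor-Closed Dichotomy for Quasi-Polynomial Requirements

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bansal, Chakrabarti, Epstein and Schieber asked for the simplest class of graphs on which the Unsplittable Flow Problem (UFP) is APX-hard. We prove that UFP is APX-hard on a line if consecutive vertices may be joined by arbitrarily many parallel links. This holds even though a line with single links and a single bundle of parallel links each admit a PTAS.

We then answer the question for all minor-closed classes of undirected multigraphs, provided the resource requirements are quasi-polynomially bounded integers. If such a class contains all stars, or all lines with parallel links, then UFP on it is APX-hard. On every other such class it has a deterministic quasi-polynomial time approximation scheme. We also give a randomized polynomial time constant factor approximation for lines with parallel links, with no bound on the input numbers.

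**Keywords:** unsplittable flow, multiple knapsack, approximation scheme, hardness of approximation, graph minors

## 1. INTRODUCTION

### 1.1 Problem Definition and Motivation

An instance of UFP consists of an undirected multigraph G, whose edges we call *links*, a capacity for each link, and a set of demands (s_i, t_i, ρ_i, w_i). Demand i has distinct terminals s_i and t_i, a resource requirement ρ_i and a profit w_i. All numbers are positive integers. We must select some demands and one s_i–t_i path for each, so that the total requirement on every link is at most its capacity. The objective is the total profit selected. We write n for the total number of vertices, links and demands, and L for the largest requirement.

A *hop* is the set of all links between two adjacent vertices. The *skeleton* of G is the simple graph with one edge per hop. We call G a *multi-line* if its skeleton is a path. On a multi-line, each demand crosses a fixed interval of hops and may use any one link of each hop.

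If a line is viewed as a sequence of time slots, then a multi-line describes a resource that comes in separate pieces in each slot. The pieces may be servers between which jobs can migrate, or the workers on a shift, who hand activities over to the next shift. A single link gives the Knapsack problem, and a single hop gives Multiple Knapsack.

### 1.2 Background and Prior Work

Bansal et al. [4] gave a quasi-PTAS for UFP on simple lines and cycles with quasi-polynomially bounded data. For the line, Batra et al. [5] removed the bound on the data. Polynomial time algorithms reached the ratios 7+ε [8] and 2+ε [1], and eventually Grandoni, Mömke and Wiese [20] obtained a PTAS. Multiple Knapsack has a PTAS due to Chekuri and Khanna [10].

On the negative side, UFP is APX-hard on shallow trees [18]. It is APX-hard even on stars, where it is the demand matching problem of Shepherd and Vetta [24]; see [19] for recent algorithms. On a line, it becomes APX-hard if a demand may choose its interval within a time window [2]. In both settings one demand can couple distant constraints. A demand on a multi-line has no evident way to do so, and we know of no earlier APX-hardness result for this case.

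The last question in [4] is to determine the simplest class of graphs on which UFP is APX-hard. Minors give a natural meaning to "simplest", since a link of very small capacity behaves as if deleted and a link of very large capacity behaves as if contracted.

### 1.3 Our Work

We call a problem APX-hard if it is NP-hard to approximate within some constant factor. Contraction keeps parallel links and discards loops.

**Main Theorem.** *Let 𝒢 be a minor-closed class of undirected multigraphs.*

1. *If 𝒢 contains all stars or all multi-lines, then UFP on 𝒢 is APX-hard, even when all numbers are polynomially bounded.*
2. *Otherwise, UFP on 𝒢 has a deterministic quasi-PTAS, provided L ≤ 2^{polylog(n)}.*

Thus, for such requirements, there are exactly two minimal APX-hard minor-closed classes, unless NP ⊆ DTIME(2^{polylog(n)}). They are generated by the stars and by the multi-lines. The hardness of stars is due to [24]. Our contributions are the hardness of multi-lines and the proof that there is no third obstruction.

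The hardness of multi-lines cannot be strengthened beyond a constant factor: Section 6 gives a randomized polynomial time O(1)-approximation for them, for arbitrary input numbers. Neither of our algorithms assumes that every demand fits on every link (the no-bottleneck assumption).

**Our Techniques and Comparison with Earlier Work:** A hop with many links can enforce the rule "at most κ of the demands crossing here have requirement at least θ". We use such rules to encode the edges of a graph whose vertices are linearly ordered. The encoding of an edge is disturbed by the edges nested inside it, and we overcome this by giving it many more demands, each of much smaller profit. The instance has polynomial size if the nesting depth is bounded.

We therefore need Independent Set to be hard on ordered graphs of bounded nesting depth. The closest published result we know concerns the larger family of graphs of bounded twin-width [7], so we include a proof. It uses the monotone expanders of Bourgain and Yehudayoff [9] and standard proof composition [3, 6, 11].

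The approximation scheme builds on the piles and the midpoint recursion of [4]. It summarizes a pile by boxes, as in [2], and combines this with linear grouping of sizes [16]. The additional work is to make one summary valid both at hops with few links and at hops with many, while demands choose among several routes.

Sections 2 to 4 prove the first part of the Main Theorem and Section 5 proves the second. Section 6 gives the constant factor approximation.

## 2. PRELIMINARIES

A *route* is a simple path in the skeleton, viewed as a set of hops. Links are chosen independently at different hops. Hence a set of demands with given routes is feasible exactly when, at each hop, the requirements of the demands crossing it can be packed into its links.

We write [N] = {1, …, N} and order product sets lexicographically. Distances between words or functions are relative Hamming distances, and the distance to the empty set is 1. An *increasing map* is a strictly increasing partial map from an ordered set to itself.

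**Definition 2.1.** An *ordered constraint system* 𝒮 has a linearly ordered set V of variables, an alphabet Σ = {0,1}^ℓ, an arity q, and D sets of constraints called *sheets*. A constraint φ has a scope (φ_1, …, φ_q) ∈ V^q and a set R_φ ⊆ Σ^q of accepted words, given by a Boolean circuit. Any two constraints φ, ψ of one sheet must satisfy either φ_i < ψ_i for all i, or φ_i > ψ_i for all i. The system has *complexity* s if qℓ and all circuit sizes are at most s.

For σ: V → Σ, let err_φ(σ) be the distance from (σ(φ_1), …, σ(φ_q)) to R_φ. Define

gap(𝒮) = min_σ ∑_φ err_φ(σ) / (D|V|).

A sheet has at most |V| constraints, and gap(𝒮) = 0 exactly when 𝒮 is satisfiable. A transformation from 𝒮 to 𝒮′ is *faithful* if it preserves satisfiability and gap(𝒮′) = Ω(gap(𝒮)), with an absolute implied constant.

We use three known results.

**Fact 2.2 (monotone expanders [9]).** *There are constants d_0 and η ∈ (0,1] such that, for every N, one can construct in time poly(N) a family of d_0 increasing maps on [N] with the following property. For every U ⊆ [N] with |U| ≤ N/2, there are at least η|U| pairs (u, g) such that u ∈ U and the map g sends u outside U.*

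For bounded N one can simply take a map for each pair of points.

**Fact 2.3 (assignment testers [6, 11]).** *There are a finite alphabet Σ_0, a constant β > 0 and a polynomial time algorithm that converts a Boolean circuit into a list of tests. Each test reads two symbols from the circuit's input x and an auxiliary word y over Σ_0. If x is accepted, some y passes all tests. For all x and y, the fraction of failed tests is at least β times the distance from x to the accepted inputs.*

**Fact 2.4 (low-degree test [17, Theorem 13]).** *There is a constant p_0 such that the following holds whenever 𝔽 is a field of prime order p ≥ p_0·d and f: 𝔽^m → 𝔽. Suppose that the distance from t ↦ f(x+ta) to the polynomials of degree at most d, averaged over x, a ∈ 𝔽^m, is at most 1/32. Then f is within distance 1/16 of a polynomial of total degree at most d.*

We take p_0 ≥ max{2, |Σ_0|} and put d_1 = 2d_0 + 1.

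## 3. TWO LEMMAS ABOUT ORDERED CONSTRAINT SYSTEMS

We want a hard system with a constant number of sheets and constant complexity. The first lemma reduces the number of sheets, and the second reduces the complexity. The first is the expander replacement of [23], arranged in the order-preserving way used for expanders in [12, 13].

**Lemma 3.1.** *There is a faithful polynomial time transformation from any system of complexity s to a system with arity 2, d_1 sheets and complexity O(s).*

**Proof.** Let V′ = [D] × [q] × V. A new variable holds a *value* in Σ and a *view* in Σ^q. For a constraint φ of sheet j, the *variables of φ* are (j, i, φ_i) for i ∈ [q]. Different constraints have disjoint sets of variables. The new sheets are as follows.

1. One sheet checks, for each variable y = (j, i, φ_i) of each φ, that the view of y lies in R_φ and that its i-th entry equals the value of y. The scope is (y, y).
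2. For each map g of the expander on [D] × [q], a sheet checks that (u, v) and (g(u), v) have equal values, for all v and all u in the domain of g.
3. For each map g of the expander on [q], a sheet checks that (j, i, φ_i) and (j, g(i), φ_{g(i)}) have equal views, for all j, all φ in sheet j and all i in the domain of g.

Each sheet obeys Definition 2.1, because the maps are increasing and the old sheets obey it. A satisfying assignment of 𝒮 clearly gives one of 𝒮′.

Suppose an assignment of 𝒮′ violates B constraints. Let σ(v) be a most frequent value among the variables (·, ·, v). Let ω(φ) be a most frequent view among the variables of φ. Call a variable *bad* if its value or its view differs from the corresponding most frequent one, or if it fails its check of type 1.

Every other value or view is held by at most half of its group. By Fact 2.2, there are therefore at most B/η bad variables. If (j, i, φ_i) is not bad, then ω(φ) ∈ R_φ and ω(φ)_i = σ(φ_i). So φ has at least q·err_φ(σ) bad variables. Summing over φ gives B ≥ η|V′|·gap(𝒮).

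A violated binary constraint has error at least 1/2, so gap(𝒮′) ≥ η·gap(𝒮)/(2d_1). □

The second lemma stores symbols in the top-degree part of a polynomial. This part can be read from any translate of a suitable line, and translations preserve the lexicographic order on ℤ^m.

**Lemma 3.2.** *There is a polynomial N(s) ≥ 16 with the following property. Let 𝒮 have arity 2, at most d_1 sheets and complexity s. Let d, m ≥ 1 satisfy binom(m+d−1, d) ≥ N(s), and let p ≥ p_0·d be prime. Then 𝒮 can be faithfully transformed, in time poly(|V|, s, (2mp)^m), into a system of complexity poly(p).*

**Proof.** Let 𝔽 = ℤ/pℤ.

*Records.* Fix an explicit binary linear code Enc for Σ, of length O(ℓ) and constant relative distance θ > 0 [21]. For each φ, apply Fact 2.3 to a circuit of size poly(s) that accepts exactly the pairs (Enc(a), Enc(b)) with (a, b) ∈ R_φ. By repeating tests, make all the lists have the same length K. This at most halves β.

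Give each v ∈ V a *record* of N = N(s) cells, each holding an element of 𝔽. A cell is read as a bit or as a symbol of Σ_0 through a fixed surjection. The record has room for a codeword. For each sheet, it also has room for the auxiliary word of the constraint φ of that sheet with φ_1 = v, if there is one. Test h of φ then reads two cells, at positions i(φ,h) and i′(φ,h), each in the record of φ_1 or φ_2.

A satisfying assignment gives records that pass all tests. Conversely, given any records, let σ(v) be a symbol whose codeword is nearest to the word stored for v. If σ violates φ, then the stored pair is at distance at least θ/4 from every accepted pair. Hence

(3.1) if σ violates φ, at least a βθ/8 fraction of the tests of φ fail.

*Polynomials.* Since d < p, the homogeneous polynomials of degree d form a space of functions on 𝔽^m of dimension binom(m+d−1, d) ≥ N. By Gaussian elimination we find points a_1, …, a_N at which such a polynomial can take arbitrary prescribed values.

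For a polynomial P of degree at most d, let P° be its degree-d part. We say that P *stores* the record (P°(a_1), …, P°(a_N)). For every x, the coefficient of t^d in P(x + t·a_i) is cell i of this record.

*The new system.* Let W = 2mp and V′ = V × {0, …, W−1}^m. Symbols are strings of ⌈log p⌉ bits, read modulo p. A *window* is a vector z ∈ {0, …, W−p}^m. For y ∈ 𝔽^m, let ȳ be its representative in {0, …, p−1}^m. An assignment f defines, for each v and each window z, a table

f_{v,z}: 𝔽^m → 𝔽, f_{v,z}(y) = f(v, z + ȳ).

There is a new sheet for each (j, h, a, x) ∈ [D] × [K] × 𝔽^m × 𝔽^m. It has one constraint, of arity 6p, for each φ in sheet j and each window z. This constraint reads both f_{φ_1,z} and f_{φ_2,z} along the three lines through x with directions a, a_{i(φ,h)} and a_{i′(φ,h)}. It accepts if all six restrictions are polynomials of degree at most d and the two relevant coefficients of t^d pass test h of φ. Its complexity is poly(p).

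Within a new sheet, two constraints with different φ are ordered in every coordinate as their φ's are. Two with the same φ are ordered in every coordinate as their windows are. So Definition 2.1 holds.

If 𝒮 is satisfiable, choose polynomials P_v storing records that pass all tests, and set f(v, y) = P_v(y mod p). Each f_{v,z} is a translate of P_v and stores the same record. Thus every new constraint accepts.

*Soundness.* Fix any assignment f and any window z. Let P_v be a polynomial of degree at most d nearest to f_{v,z}. Decode σ from the records that these polynomials store. At least gap(𝒮)·D|V| constraints φ are violated by σ. Fix one, and consider the average error, over (h, a, x), of the new constraints belonging to (φ, z).

If one of the two tables is at distance more than 1/16 from its polynomial, then Fact 2.4 shows that this average is at least (1/6)(1/32).

Otherwise, fix a and a failed test h. For every x, the word read from P_{φ_1} and P_{φ_2} is rejected. Any accepted word differs from it on one of the six lines, and hence in at least p − d ≥ p/2 places. So it is at distance at least 1/12 from the accepted words. On average over x, the word actually read is within 1/16 of it. The average error for this h is thus at least 1/48. By (3.1), the overall average is at least βθ/384.

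In both cases the average is at least an absolute constant κ_0 > 0. There are (W−p+1)^m ≥ W^m/2 windows, so the total error is at least

(W^m/2) · gap(𝒮)·D|V| · K·p^{2m}·κ_0.

The new system has D·K·p^{2m} sheets and |V|·W^m variables. Hence gap(𝒮′) ≥ κ_0·gap(𝒮)/2. □

Call a simple graph on an ordered vertex set *Δ-monotone* if there are Δ increasing maps such that each edge has the form {u, g(u)} for one of these maps g. Let α(H) denote the independence number of H.

**Corollary 3.3.** *There are constants Δ and γ > 0 for which the following is NP-hard. Given an integer M ≥ 1 and a Δ-monotone ordered graph H with at most ΔM edges, distinguish α(H) ≥ M from α(H) ≤ (1−γ)M.*

**Proof.** A SAT formula Ψ gives a system with one variable v, holding a truth assignment, and one constraint with scope (v, v). Its gap is 0 if Ψ is satisfiable and 1 otherwise. We perform three rounds, each consisting of Lemma 3.2 followed by Lemma 3.1. In each round let N = N(s) for the current complexity s, and let p be the least prime that is at least p_0·d.

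In the first two rounds take m = ⌈log N / log log N⌉ + 1 and d = m⌈log N⌉. Then binom(m+d−1, d) ≥ (log N)^{m−1} ≥ N and (2mp)^m = N^{O(1)}. The complexity falls from s to polylog(s), so after these rounds it is poly(log log |Ψ|).

In the third round take d = 1 and m = N. Now p is constant, and (2mp)^m = 2^{O(N log N)} is at most polynomial in |Ψ|.

We obtain, in polynomial time, a binary system with d_1 sheets over a constant alphabet. Its gap is 0 if Ψ is satisfiable and at least a constant γ > 0 otherwise. Let M ≤ d_1|V| be its number of constraints.

Form the conflict graph H of [15]. Its vertices are the pairs (φ, ω) with ω ∈ R_φ, where we require ω_1 = ω_2 if φ_1 = φ_2. Two vertices are adjacent if they give different symbols to some variable. Then α(H) is the largest number of constraints that can be satisfied together. This is either M or at most (1−γ)M.

Order the vertices by sheet, then by ω, then by φ_1. Fix two sheets, two words ω and ω′, and two coordinates i and i′. The pairs of vertices (φ, ω), (ψ, ω′) from these sheets with φ_i = ψ_{i′} form an increasing map. So H is O(1)-monotone. It has O(M) vertices, and therefore O(M) edges. □

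## 4. THE FINAL REDUCTION

We first recall why stars are hard, following the idea of Shepherd and Vetta [24]. Let H be as in Corollary 3.3, with vertex set [h] and edge set E. Its degrees are at most 2Δ.

Build a star with a leaf of capacity 2Δ for each vertex of H and a leaf of capacity 1 for each edge. For each vertex v, create a demand of requirement 2Δ between the center and leaf v. For each edge f at v, create a demand of requirement 1 between leaves v and f. All profits are 1.

If we select the vertex demands of a set S, each edge can contribute exactly 1, unless both its ends lie in S. Let e(S) count the edges with both ends in S. The optimum is

(4.1) |E| + max_S (|S| − e(S)) = |E| + α(H).

Since |E| ≤ ΔM, this gives a constant gap. We now reproduce (4.1), up to a small error, on a multi-line.

**Theorem 4.1.** *UFP on multi-lines is APX-hard. This holds even if all numbers are polynomially bounded, all requirements are within a factor 2 of each other, and each hop has at most two distinct capacities.*

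**Proof.** Write each edge as f = uv with u < v, and view it as the interval [u, v]. Let depth(f) be the number of edges in a longest chain under inclusion whose largest member is f. Two edges from the same increasing map cannot contain one another, so 1 ≤ depth(f) ≤ Δ. Put

Λ = ⌈2Δ(h + |E|)/γ⌉, N_f = Λ^{depth(f)}, Z_f = (h + |E|)·Λ^{depth(f)−1}.

These numbers are polynomially bounded, and

(4.2) h + ∑_{f′ ⊊ f} N_{f′} ≤ Z_f ≤ γN_f/(2Δ).

*Demands.* Each vertex v has a demand b_v of profit 1. Each edge f has N_f *short* demands x_{f,1}, …, x_{f,N_f} and N_f *long* demands, all of profit 1/N_f. Multiplying every profit by Λ^Δ makes the profits integers.

*Band v* consists of b_v, the short demands of the edges with upper end v, and the long demands of the edges with lower end v. Rank all the demands from 1 to T, band by band in increasing order of v. Rank b_v last in its band, and rank the x_{f,i} in increasing order of i. The demand of rank r has requirement T + r.

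*Gates.* A *(θ, κ)-gate* is a hop with κ links of capacity 2T and T links of capacity T + θ − 1. No link can carry two demands. So a set of demands can cross the gate exactly when at most κ of them have rank at least θ. We say that the gate *counts* the demands of rank at least θ that cross it.

*The line.* From left to right, the hops are as follows.

1. List the edges in non-decreasing order of upper end. For each f = uv in turn, place hops λ_{f,1}, …, λ_{f,N_f}, μ_f, and say that they lie in *zone v*. The hop λ_{f,i} is a (rank(x_{f,i}), 1)-gate. The hop μ_f is a (θ_u, N_f + Z_f)-gate, where θ_u is the least rank in band u.
2. Place a central (1, T)-gate. It imposes no restriction.
3. For each long demand y, in decreasing order of rank, place a (rank(y), 1)-gate π_y. Its zone is the band of y.

The demand x_{f,i} crosses the hops from λ_{f,i} through μ_f. A long demand y of f crosses the hops from μ_f through π_y. The demand b_v crosses the central hop and all hops of zone at least v. These hops form an interval, because zones rise towards the center and fall after it.

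*What the gates count.* Let f = uv.

(a) The gate λ_{f,i} counts exactly x_{f,i} and b_v. The vertex demands crossing it are b_1, …, b_v, and the short ones are x_{f,1}, …, x_{f,i}. Any long demand crossing it belongs to an edge u′v′ with u′ < v′ ≤ v, so it lies in a band below v.

(b) For a long demand y of f, the gate π_y counts exactly y and b_u. The vertex demands crossing it are b_1, …, b_u. No short demand crosses it, and all long demands ranked above y have already ended.

(c) The gate μ_f counts all 2N_f demands of f and at most Z_f others. No short demand of another edge crosses it. A long demand of another edge f′ = u′v′ crosses it only if v′ ≤ v, and is counted only if u′ ≥ u. In that case f′ ⊊ f. There are h vertex demands, so the claim follows from (4.2).

*The optimum.* Let S be an independent set, and select b_v for each v ∈ S. For each f = uv, select all its short demands if v ∉ S, and all its long demands otherwise. In the latter case u ∉ S. By (a)–(c) this selection is feasible, so OPT ≥ |E| + α(H).

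Conversely, consider a feasible solution, and let S be the set of vertices whose demands it selects. By (a) and (b), an edge with both ends in S contributes nothing. By (c) and (4.2), any other edge contributes at most 1 + γ/(2Δ). Using (4.1) and |E| ≤ ΔM, we get

OPT ≤ |E| + α(H) + γM/2.

So the two cases of Corollary 3.3 give OPT ≥ |E| + M and OPT ≤ |E| + M − γM/2. The ratio of these bounds is at most 1 − γ/(2Δ+2). □

**Theorem 4.2 (First Part of the Main Theorem).** *UFP is APX-hard, with polynomially bounded numbers, on every class that contains all stars or all multi-lines.*

**Proof.** For stars use (4.1), and for multi-lines use Theorem 4.1. □

## 5. THE ALGORITHM FOR ALL OTHER CLASSES

We first describe the networks that remain. We then show how to summarize a pile of demands in such a network, and finally we search over the summaries.

A connected multigraph is *(b, k)-tame* if its hops can be partitioned into at most b paths of the skeleton, called *branches*, such that:

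- every internal vertex of a branch has degree 2 in the skeleton;
- every hop with more than k links is a branch by itself.

The ends of the branches are *junctions*. A hop with at most k links is *thin*. Let M_t denote the multi-line with t hops of t links each. The first step of the next proof is a familiar argument about spanning trees with few leaves; compare [22].

**Lemma 5.1.** *Let t ≥ 3. A connected multigraph with neither K_{1,t} nor M_t as a minor is (O(t^5), t)-tame, and its branches can be found in polynomial time.*

**Proof.** The skeleton has maximum degree less than t, and each of its spanning trees has fewer than t leaves. In particular, fewer than t vertices have degree 1.

Suppose that at least t³ vertices have degree at least 3. A ball of radius 2 has at most t² vertices, so we can choose t of these vertices at pairwise distance at least 3. Their incident edges form a forest. A spanning tree extending this forest has more than t leaves, a contradiction.

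Cutting the skeleton at the vertices of degree other than 2 therefore gives O(t⁴) paths and cycles. Split each cycle into two paths. Each path has fewer than t hops with more than t links, since otherwise M_t is a minor. Cut at the ends of those hops. □

Fix a (b, k)-tame network and an integer r ≥ 29. Discard every demand that cannot be routed alone. Then discard those of profit less than w_max/(rn), which loses at most OPT/r. Put two demands in the same *class* if they agree in both ⌊log₂ w_i⌋ and ⌊log_{1+1/r} ρ_i⌋. There are Q = O(r·log(2L)·log(rn)) classes. Fix an optimal solution 𝒪 of the remaining instance, including its choice of links.

A *pile* is a set S of demands of 𝒪, all of one class, whose routes can be written as disjoint unions C ∪ A_i ∪ B_i such that:

- C is the same for all i ∈ S;
- the sets A_i form a chain under inclusion, and so do the sets B_i;
- all hops in the sets A_i and B_i are thin.

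A *box* (X, ρ, ν) stands for ν *items* of size ρ, each of which occupies every hop of the set X. A demand *fits* the box if ρ_i ≤ ρ and it has a route contained in X. A box may be assigned up to ν demands that fit it.

**Lemma 5.2.** *For every pile S there are at most K = r³ + rk boxes of the form (C ∪ A_i ∪ B_j, ρ_l, ν), with i, j, l ∈ S and ν ≤ n, such that:*

1. *a subset of S of profit at least (1 − 28/r)·w(S) can be assigned to the boxes;*
2. *at every hop, the items can be placed on links so that each link carries no more load than S puts on it in 𝒪.*

**Proof.** If |S| ≤ rk, give each demand its own box. Otherwise let g = ⌈|S|/r⌉, so that k < g ≤ 2|S|/r.

Sort S in three ways, in non-increasing order of A_i, of B_i and of ρ_i. Cut each list into at most r consecutive slices of g demands, the last possibly smaller. Delete the demands in the first three A-slices, the first three B-slices and the first ρ-slice. At most 7g demands are deleted, and profits within a class differ by less than a factor 2. So the lost profit is at most 28·w(S)/r.

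Group the survivors by their triple of slices. Make one box for each group, using the first member of each of its three slices. This gives property 1.

Consider a hop e ∈ C, which all of S crosses. An item belonging to a survivor from some ρ-slice is no larger than any of the g demands in the preceding ρ-slice. Put these items in the places of those demands.

Now consider e ∉ C. Let n_A and n_B count the members of S with e ∈ A_i and with e ∈ B_i. Exactly n_A + n_B members of S cross e. The first member of an A-slice contains e only in the first ⌈n_A/g⌉ slices, and the first three slices were deleted. The same holds for B. So the number of items on e is at most

max{0, n_A − 2g} + max{0, n_B − 2g} ≤ max{0, n_A + n_B − 2g}.

If there are any items on e, then e is thin. A link that carries x members of S can instead carry ⌊x/(1+1/r)⌋ ≥ x − x/r − 1 items without gaining load. Summing over at most k links, there is room for at least

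n_A + n_B − |S|/r − k ≥ n_A + n_B − 2g

items. □

We now split 𝒪 into piles. Call a route *global* if it contains a junction, and *local* otherwise.

**Global routes.** A global route has three parts: A_i from s_i to its first junction, C from its first junction to its last, and B_i from there to t_i. The set C is a union of branches. Each of A_i and B_i is empty or a proper end segment of a branch, so its hops are thin. The *type* of the route records C and the two branch ends, chosen arbitrarily for an empty segment. There are at most 4b²2^b types, and the demands of one class and one type form a pile.

**Local routes.** List all hops branch by branch, in order along each branch. Build a balanced binary search tree on this list. A node is an interval I with a middle hop e(I), and its children I_1 and I_2 are the parts of I on the two sides of e(I).

A demand has at most one local route, and that route is an interval of the list. The *home* of the demand is the node I such that this route lies in I and contains e(I). A demand with no local route has the root as its home. The locally routed demands of one class and one home I form a pile with C = {e(I)}.

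**Candidate boxes.** The hop set of a *global box* is a union of branches and two end segments of branches. The hop set of a *local box at I* is a subinterval of I containing e(I). In both cases the size is one of the requirements and the multiplicity is at most n. Thus there are 2^b·poly(n) candidate boxes. Put R = 4b²2^b·QK. Applied to all the piles, Lemma 5.2 gives at most R global boxes, and at most R local boxes at each node.

The algorithm tries every list Γ of at most R global boxes. For each list it calls Algorithm 1 on the root, with 𝓑 = Γ and with ν equal to the vector of multiplicities of Γ. It outputs the best result.

```
Algorithm 1: FILL-BOXES(I, 𝓑, ν)
Input:  a node I; the boxes 𝓑 chosen so far; a quota ν for each box of Γ
Output: an assignment to boxes of demands with home I or below, or failure

1. if I is empty then return the empty assignment
2. foreach list 𝓐 of at most R local boxes at I do
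3.   if the items of 𝓑 and 𝓐 on e(I) can be packed into its links then
4.     foreach split ν = ν0 + ν1 + ν2 into nonnegative integer vectors do
5.       F0 ← a maximum profit assignment of demands with home I
                to 𝓐, within multiplicities, and to Γ, within ν0
6.       F1 ← FILL-BOXES(I1, 𝓑 ∪ 𝓐, ν1)
7.       F2 ← FILL-BOXES(I2, 𝓑 ∪ 𝓐, ν2)
8.       if neither call failed then record F0 ∪ F1 ∪ F2
9. return the best recorded assignment, or failure if there is none
```

**Theorem 5.3.** *Fix b. Given a (b, k)-tame network with its branches, a solution of profit at least (1−ε)·OPT can be computed with 2^{poly(k, log(nL), 1/ε)} arithmetic operations.*

**Proof.** Take r = ⌈29/ε⌉.

A hop e(I) lies only in global boxes and in local boxes of I and its ancestors. Line 3 therefore checks all the items on it. Each demand is considered only at its home, and the quotas prevent any global box from being overfilled. So each assigned demand can replace a distinct item along a route inside its box, and the output is feasible.

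Consider the boxes obtained from 𝒪. Adding property 2 of Lemma 5.2 over all piles shows that they pass every check in line 3. One sequence of choices uses these boxes and gives each node the quota that its demands need. By property 1, the output has profit at least (1 − 28/r)·w(𝒪) ≥ (1−ε)·OPT.

Line 5 is a maximum weight bipartite matching problem. Line 3 involves O(R log n) boxes. We solve it by dynamic programming over the links, recording how many items of each box have been placed. This takes n^{O(R log n)} operations, however many links the hop has. Finally, there are n^{O(R)} choices for Γ, each call makes n^{O(R)} further calls, and the depth is O(log n). Since R = poly(k, log(nL), 1/ε), the bound follows. □

**Theorem 5.4 (Second Part of the Main Theorem).** *If a minor-closed class omits some star and some multi-line, then UFP on it has a deterministic quasi-PTAS, provided L ≤ 2^{polylog(n)}.*

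**Proof.** For some constant t ≥ 3, the class omits both K_{1,t} and M_t. Apply Lemma 5.1 and Theorem 5.3 to each connected component. □

**Remark.** With b = 1 and the same bound on L, Theorem 5.3 gives a quasi-PTAS for multi-lines with polylog(n) links per hop. So Theorem 4.1 needs many links per hop, unless NP ⊆ DTIME(2^{polylog(n)}).

## 6. A CONSTANT FACTOR FOR MULTI-LINES

We split the demands into large and small ones, and reduce each kind to a known result. Let P_i be the interval of hops crossed by demand i.

**Fact 6.1 (Bonsma, Schulz and Wiese [8]).** *Consider UFP on a simple line, and let b_i be the least capacity on P_i. Suppose b_i/k < ρ_i ≤ b_i for all i, where k ≥ 2 is an integer. In polynomial time one can find a set of profit at least OPT/(2k) in which any two demands sharing an edge have disjoint open intervals (b_i − ρ_i, b_i).*

**Fact 6.2 (Ene, Har-Peled and Raichel [14]).** *Consider weighted regions in the plane with linear union complexity, and points with positive integer capacities. A randomized polynomial time algorithm selects regions so that no point is covered more often than its capacity. The expected weight is at least a constant times the optimum of the natural LP relaxation.*

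**Theorem 6.3.** *UFP on multi-lines has a randomized polynomial time algorithm with expected profit Ω(OPT), for arbitrary input numbers.*

**Proof.** Let c_1(e) ≥ c_2(e) be the two largest link capacities at hop e, with c_2(e) = 0 if there is only one link. We may assume ρ_i ≤ c_1(e) for all e ∈ P_i. The *scale* of demand i is ⌊log₂ ρ_i⌋.

A hop e ∈ P_i is *tight* for i if c_1(e) < 8ρ_i and c_2(e) < ρ_i/2. A demand is *large* if it has a tight hop, and *small* otherwise. We approximate each kind within a constant factor and return the better solution.

*Large demands.* At a tight hop of i, all demands of the scale of i must use the largest link, so at most 16 of them fit. Consider a feasible set of large demands, a scale and a hop e. The demands of this scale that cross e and have a tight hop at or to the left of e all cross the rightmost of those tight hops. The same holds on the right. So at most 32 demands of each scale cross e.

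The demands not on the largest link of e have requirement at most c_2(e) each. Summing over scales, they total at most 96c_2(e). The set is therefore feasible on the simple line with capacities c_1(e) + 96c_2(e).

On that line, every large demand has ρ_i ≤ b_i < 56ρ_i. Let S be the set given by Fact 6.1 with k = 56, and put l_i = b_i − ρ_i. For i, j ∈ S, draw an arc from i to j if they share a hop and l_i/97 < b_j ≤ l_i.

For such an arc b_j < b_i, so P_j is not contained in P_i and must contain its first or its last hop. The heads j that cross one of these two hops have disjoint intervals inside (0, l_i), each of length more than l_i/(56·97). Hence the out-degrees are bounded by a constant, and we can properly color S with O(1) colors.

Each color class is feasible on the multi-line. At a hop e, let i be the member crossing e with the largest b_i. Every other member j crossing e has b_j ≤ l_i, and therefore b_j ≤ l_i/97. Their intervals are disjoint, so their total requirement is at most

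l_i/97 ≤ (c_1(e) − ρ_i + 96c_2(e))/97 ≤ max{c_1(e) − ρ_i, c_2(e)}.

So they all fit beside i on the largest link, or they all fit on the second link. We return the most profitable color class.

*Small demands.* Let C(e, d) be the total capacity of those links of e whose capacity is at least d. Maximize ∑ w_i x_i over vectors x with entries in [0,1], subject to

∑_{i: e ∈ P_i, ρ_i ≥ d} ρ_i x_i ≤ C(e, d)

for every hop e and every requirement value d. This is a relaxation. Losing a factor 4, keep only the scales in one residue class modulo 4.

For each remaining scale q, let x_q(e, d) be the sum of x_i over the demands of scale q with e ∈ P_i and ρ_i ≥ d. Represent each demand of scale q by the rectangle P_i × [0, ρ_i]. These rectangles stand on a common line, so their union complexity is linear. For each requirement value d of scale q, give the point (e, d) capacity 1 + ⌊x_q(e, d)/64⌋. Then x/64 is a fractional packing, and we apply Fact 6.2.

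Let S be the union of the results over all scales. Its expected profit is a constant fraction of the LP value. It remains to show that S is feasible.

Fix a hop e crossed by S, and let ρ* be the largest requirement crossing it. Set aside one largest demand of each scale. Apart from ρ* itself, these total at most ρ*/4, because the scales are at least 4 apart. Among the rest, at most x_q(e, d)/64 demands of scale q have requirement at least d. Consequently, for each requirement value d,

(6.1) the demands of S on e with requirement at least d, other than the largest one, total at most ρ*/4 + C(e, d)/32.

Put the largest demand on the largest link. Place the others in non-increasing order, each on any link with room. Suppose a demand of requirement d cannot be placed, and write C = C(e, d). Every link of capacity c ≥ d then has load more than c − d and at least d, so it is more than half full.

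If ρ* ≤ C/8, then (6.1) bounds the total load by 3C/16, a contradiction. Otherwise c_1(e) ≤ C < 8ρ*. The largest demand is small, so c_2(e) ≥ ρ*/2. But now (6.1) is less than ρ*/2, so the second link has room. This is again a contradiction. □

## 7. CONCLUDING REMARKS

For quasi-polynomially bounded requirements, stars and multi-lines account for all APX-hardness of UFP on minor-closed classes of undirected multigraphs, unless NP has quasi-polynomial time algorithms.

Our scheme takes quasi-polynomial time and needs the bound on L. For the simple line, both limitations are removed by [20]. We do not know whether they can be removed on every class in the second part of the Main Theorem. A natural test case is the line with two links per hop.

Our reduction uses profits of very different magnitudes, and links that are too small for some demands. We do not know whether multi-lines remain APX-hard with unit profits, or under the no-bottleneck assumption. We have also made no attempt to optimize the constants in Theorems 4.1 and 6.3, and they are far apart.

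## 8. REFERENCES

[1] A. Anagnostopoulos, F. Grandoni, S. Leonardi and A. Wiese. A mazing 2+ε approximation for unsplittable flow on a path. *SODA*, 2014.

[2] A. Armbruster, F. Grandoni, E. Husić, A. Tinguely and A. Wiese. On the approximability of unsplittable flow on a path with time windows. arXiv:2503.17802, 2025.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.

[4] N. Bansal, A. Chakrabarti, A. Epstein and B. Schieber. A quasi-PTAS for unsplittable flow on line graphs. *STOC*, 2006.

[5] J. Batra, N. Garg, A. Kumar, T. Mömke and A. Wiese. New approximation schemes for unsplittable flow on a path. *SODA*, 2015.

[6] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.* 36, 2006.

[7] É. Bonnet, M. Dumas and J. Duron. Independent set hardness in graphs of bounded twin-width and low-radius merge-width. arXiv:2607.00244, 2026.

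[8] P. Bonsma, J. Schulz and A. Wiese. A constant-factor approximation algorithm for unsplittable flow on paths. *SIAM J. Comput.* 43, 2014.

[9] J. Bourgain and A. Yehudayoff. Expansion in SL₂(ℝ) and monotone expanders. *Geom. Funct. Anal.* 23, 2013.

[10] C. Chekuri and S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. *SIAM J. Comput.* 35, 2005.

[11] I. Dinur. The PCP theorem by gap amplification. *J. ACM* 54, 2007.

[12] V. Dujmović, A. Sidiropoulos and D. R. Wood. Layouts of expander graphs. arXiv:1501.05020, 2015.

[13] Z. Dvir and A. Wigderson. Monotone expanders: constructions and applications. *Theory of Computing* 6, 2010.

[14] A. Ene, S. Har-Peled and B. Raichel. Geometric packing under nonuniform constraints. *SIAM J. Comput.* 46, 2017.

[15] U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM* 43, 1996.

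[16] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within 1+ε in linear time. *Combinatorica* 1, 1981.

[17] K. Friedl and M. Sudan. Some improvements to total degree tests. *ISTCS*, 1995. arXiv:1307.3975.

[18] N. Garg, V. V. Vazirani and M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica* 18, 1997.

[19] M. X. Goemans and Y. Pan. A better-than-3 approximation algorithm for demand matching via knapsack intersection LP and contention resolution. arXiv:2609.17932, 2026.

[20] F. Grandoni, T. Mömke and A. Wiese. A PTAS for unsplittable flow on a path. *STOC*, 2022.

[21] J. Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Trans. Inform. Theory* 18, 1972.

[22] D. J. Kleitman and D. B. West. Spanning trees with many leaves. *SIAM J. Discrete Math.* 4, 1991.

[23] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. System Sci.* 43, 1991.

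[24] F. B. Shepherd and A. Vetta. The demand-matching problem. *Math. Oper. Res.* 32, 2007.
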